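# C-BILGO: Dimension-Free Superlinear Convergence of Greedy Optimization for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy methods for convex semidefinite programming compute one leading eigenvector per iteration. Their known dimension-free rates are $\mathcal O(1/k)$ in general and linear under growth assumptions. We prove that a superlinear rate is attainable. The method, C-BILGO, replaces the two-variable search of the BILGO algorithm by a minimization over the span of the eigenvectors found so far. For a smooth convex loss of linear measurements, its error after $k$ iterations is at most $k^{-(1-o(1))k/r}$, where $r$ is the nullity of the gradient at the optimum. The bound is explicit and involves neither the matrix size nor the number of measurements. It needs no strong convexity, quadratic growth or strict complementarity. For least squares we improve the rate to $k^{-(2-o(1))k/r}$, and we show that no method confined to the span of gradient eigenvectors has a better exponent. For an arbitrary smooth convex objective, the same algorithm converges linearly and no such method converges superlinearly. As an application, trace-regularized large margin metric learning is solved to accuracy $\epsilon$ with $\mathcal O(\log(1/\epsilon)/\log\log(1/\epsilon))$ eigenvectors, uniformly over all normalized datasets.

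*Keywords:* Semidefinite Programming, Frank-Wolfe Algorithm, Leading Eigenvector, Superlinear Convergence, Lower Bounds, Metric Learning

## 1. Introduction

Metric learning, manifold learning and low-rank estimation all lead to the problem in Eq (1), where $F$ is a smooth convex function on symmetric $d\times d$ matrices.

$$\min_{M}\ F(M)\quad s.t.\quad M\succeq 0 \tag{1}$$

When $d$ is large, a full eigendecomposition is out of reach, while a few extreme eigenvectors remain affordable. Three families of methods exploit this, for Eq (1) or for its trace-constrained version. **(i)** Rank-1 methods, such as Hazan's algorithm [1], Laue's hybrid algorithm [2] and BILGO [3], use one eigenvector per iteration and converge at the rate $\mathcal O(1/k)$. **(ii)** Block methods [4, 5, 6] converge linearly under growth assumptions, using about as many eigenvectors per iteration as the rank of the solution. **(iii)** Methods with away and pairwise steps [7, 8] converge linearly with three eigenvectors per iteration, under quadratic growth and a further regularity condition.

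None of these guarantees is better than linear. Hao, Yuan and Ghanem [3] observed that BILGO needs only 8 to 30 iterations when its low-rank factor is re-optimized along the way. They described this behavior as superlinear without giving a proof, and they left even a linear rate as future work. This raises the question studied here: if the eigenvectors already computed are used as well as possible, how fast does the error fall with their number?

We answer it for the variant that re-optimizes the factor within the span of those eigenvectors, which we call core-corrected BILGO (C-BILGO). The correction step is well known [9]; our contribution is its analysis. The algorithm stops after at most $d$ iterations, so a rate is meaningful only if its constants do not involve $d$. Our bounds depend on a condition number $\kappa$ and on the number $r$ of small eigenvalues of the gradient at the optimum. There are three main results.

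**(i)** Suppose that $F$ is a linear term plus a smooth convex loss of $m$ linear measurements. Then $\lceil400\kappa^2\rceil+n$ iterations, with $n\ge 2r$, reduce the normalized error to
$$(1600\,r\kappa/n)^{n/r-1},$$
whatever $d$ and $m$ are (Theorem 1).

**(ii)** For least squares with bounded trace and fixed $r,\kappa$, C-BILGO reaches accuracy $\epsilon$ with
$$\Big(\frac12+o(1)\Big)\frac{r\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$$
eigenvectors. This is optimal among methods confined to the span of gradient eigenvectors, including the constant $1/2$ (Theorems 2 and 4).

**(iii)** For every smooth convex $F$, C-BILGO converges linearly without a growth or complementarity assumption. On this larger class, a dimension-free superlinear rate is impossible for such methods (Theorems 3 and 4).

Section 2 presents the algorithm and proves the upper bounds. Section 3 treats inexact computation and trace constraints. Section 4 relates the results to earlier work, and Section 5 applies them to two learning problems. Section 6 proves the lower bounds, and Section 7 concludes.

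## 2. C-BILGO algorithm

**Mathematical Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm fro}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The positive semidefinite cone is $\Omega$, and $\Omega(V)$ is the set of its elements with range in the subspace $V$. We use the standard inequalities
$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y),$$
$$\sigma_j(X)\le j^{-1/2}\|X\|_{\rm fro},\qquad \|XY\|_*\le\|X\|_{\rm fro}\|Y\|_{\rm fro}.$$

We consider two classes of convex objectives.

**(A1)** $\|\nabla F(M)-\nabla F(N)\|\le L\|M-N\|_*$ for all symmetric $M,N$.

**(A2)** $F(M)=\langle C,M\rangle+\phi(\mathcal AM)$, where $\mathcal AM=(\langle A_i,M\rangle)_{i=1}^m$. Here $\phi:\mathbb R^m\to\mathbb R$ is convex with a 1-Lipschitz gradient, $C$ and the $A_i$ are symmetric, and $\sum_iA_i^2\preceq LI$.

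Smoothness in the Frobenius norm implies (A1). Class (A2) contains every empirical risk $\frac1m\sum_i\ell_i(\langle X_i,M\rangle)$ with $L$-smooth convex losses and $\|X_i\|\le1$, by taking $A_i=\sqrt{L/m}\,X_i$. Under (A2), Cauchy-Schwarz gives $\|\sum_ie_iA_i\|\le\sqrt L\|e\|$, and duality gives $\|\mathcal AM\|\le\sqrt L\|M\|_*$. Hence (A2) implies (A1) with the same $L$.

Let $M^*$ solve Eq (1), and let $R\ge\operatorname{tr}M^*$. We assume $M^*\ne0$, since otherwise the algorithm stops at once. The KKT conditions state that
$$S^*:=\nabla F(M^*)\succeq0,\qquad S^*M^*=0.$$
Fix any $\delta>0$ and define
$$r=\#\{\text{eigenvalues of }S^*\text{ smaller than }\delta\}\ge 1,\qquad \kappa=\max\{1,LR/\delta\}. \tag{2}$$
For example, if $\delta$ is the smallest positive eigenvalue of $S^*$, then $r$ is its nullity. We allow $r>\operatorname{rank}M^*$. The algorithm uses none of $L,R,\delta,r$, so our bounds hold for all $\delta$ simultaneously.

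BILGO minimizes $F(\alpha M+\beta vv^T)$ over two scalars. C-BILGO minimizes over the whole core matrix, that is, over the representation of $M$ in a basis of the current subspace.

> **Algorithm 1** C-BILGO
>
> 1. Set $V_0=\{0\}$ and $M_0=0$. For $k=0,1,\dots$, repeat Steps 2–5.
> 2. Compute the largest eigenvalue $\lambda_k$ of $-\nabla F(M_k)$ and a unit eigenvector $v_k$.
> 3. If $\lambda_k\le0$, output $M_k$ and stop.
> 4. Set $V_{k+1}=V_k+\operatorname{span}(v_k)$.
> 5. Let $M_{k+1}$ minimize $F$ over $\Omega(V_{k+1})$.

Step 5 is a convex problem in a matrix of order at most $k+1$. We assume that its minimum is attained, as it is when $F$ has bounded sublevel sets on $\Omega$.

Write
$$S_k=\nabla F(M_k),\qquad E_k=\nabla F(M_k)-\nabla F(M^*),\qquad h_k=F(M_k)-F(M^*).$$
Under (A1), let $\eta_k=\|E_k\|$. Under (A2), let $e_k=\nabla\phi(\mathcal AM_k)-\nabla\phi(\mathcal AM^*)$ and use $\eta_k=\sqrt L\|e_k\|$ instead. In both cases $\|E_k\|\le\eta_k$. The first lemma collects the consequences of convexity.

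**Lemma 1.** *We have $\langle S_k,M_k\rangle=0$, and $x^TS_kx\ge0$ for all $x\in V_k$. If $\lambda_k\le0$, then $M_k$ is optimal. Otherwise:*

*(a) $h_k\le R\lambda_k$ and $\langle S^*,M_k\rangle\le h_k$;*

*(b) $\eta_k^2\le\min\{2Lh_k,\ LR\lambda_k\}$;*

*(c) $h_{k+1}\le h_k-\lambda_k^2/(2L)$, and $h_k\le2LR^2/k$ for $k\ge1$;*

*(d) $\|E_j-E_k\|^2\le2L(h_j-h_k)$ for $j\le k$.*

*Proof:* The first two claims are the optimality conditions on the cone $\Omega(V_k)$. If also $S_k\succeq0$, the KKT conditions of Eq (1) hold.

Let $D(M,N)=F(M)-F(N)-\langle\nabla F(N),M-N\rangle$. For a convex function with an $L$-Lipschitz gradient in any norm, $D$ is at least the squared dual norm of the gradient difference divided by $2L$ [10, Theorem 2.1.5]. Applying this to $F$, or to $\phi$ under (A2), gives
$$\frac{\eta_k^2}{2L}\le D(M_k,M^*)=h_k-\langle S^*,M_k\rangle\le h_k,$$
$$\frac{\eta_k^2}{2L}\le D(M^*,M_k)=-h_k-\langle S_k,M^*\rangle\le R\lambda_k-h_k.$$
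These inequalities and their sum prove (a) and (b).

The matrix $M_k+(\lambda_k/L)v_kv_k^T$ is feasible in Step 5, which gives the first part of (c). Together with (a), it yields $1/h_{k+1}\ge1/h_k+1/(2LR^2)$, and hence the second part.

Finally, $M_j\in\Omega(V_k)$ implies $D(M_j,M_k)=h_j-h_k-\langle S_k,M_j\rangle\le h_j-h_k$. This proves (d). □

If the algorithm stops, we set all later $h_k$ to zero.

### Convergence of C-BILGO

The proof estimates the volume spanned by the eigenvectors in two ways. Each new eigenvector is well separated from its predecessors, so the volume is large. On the other hand, all of them lie close to an $r$-dimensional space, and their deviations from it are nearly linearly dependent. The two estimates are compatible only if some $\lambda_k$ is very small.

Let $k_0=\lceil400\kappa^2\rceil$, and call iteration $k$ *late* if $k\ge k_0$ and $\lambda_k>0$. At a late iteration, Lemma 1 gives $\eta_k\le\delta/10$. Since $S^*\succeq0$, we also have $\lambda_k\le\|E_k\|\le\eta_k$. Thus $H_k=E_k+\lambda_kI$ satisfies
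$$(S^*+H_k)v_k=0,\qquad \|H_k\|\le2\eta_k\le\delta/5. \tag{3}$$

Let the columns of $U\in\mathbb R^{d\times r}$ be orthonormal eigenvectors for the eigenvalues counted in Eq (2), and let $P=UU^T$. Let $G$ be zero on the range of $P$ and the inverse of $S^*$ on its orthogonal complement. Put $B=\delta P+S^*(I-P)$. Then
$$B\succeq S^*,\qquad B\succeq\delta I,\qquad \|G\|\le\delta^{-1},\qquad \|B^{1/2}G\|\le\delta^{-1/2}.$$
Split $v_k=u_k+t_k$, where $u_k=Pv_k=Uc_k$ and $\|c_k\|\le1$. Multiplying Eq (3) by $G$ gives
$$t_k=-GH_kv_k,\qquad v_k=(I+GH_k)^{-1}u_k. \tag{4}$$
We measure the deviation $t_k$ through
$$q_k=\lambda_k^{-1/2}B^{1/2}t_k,\qquad \|q_k\|^2\le\frac{4\eta_k^2}{\delta\lambda_k}\le4\kappa. \tag{5}$$

**Lemma 2.** *If $k$ is late and $x\in V_k$, then $\|B^{1/2}(v_k-x)\|^2\ge\lambda_k/4$.*

*Proof:* Let $w=v_k-x$, so that $1\le2\|x\|^2+2\|w\|^2$. By Eq (3) and Lemma 1,
$$w^T(S^*+H_k)w=x^T(S_k+\lambda_kI)x\ge\lambda_k\|x\|^2\ge\lambda_k\big(\tfrac12-\|w\|^2\big).$$
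Since $\|H_k\|+\lambda_k\le\delta$, we get $\lambda_k/2\le w^TS^*w+\delta\|w\|^2\le2w^TBw$. □

For a set $K$ of late iterations, let $\lambda_K=\min_{k\in K}\lambda_k$, and let $Q$ be the matrix with columns $q_k$, $k\in K$. The next lemma converts separation into a bound on $\lambda_K$.

**Lemma 3.** *If $|K|=n>r$, then*
$$(\lambda_K/\delta)^r\le8^n\prod_{j=1}^{n-r}\sigma_j(Q)^2 .$$

*Proof:* Let $W$ have columns $\lambda_k^{-1/2}B^{1/2}v_k$, $k\in K$, in increasing order of $k$. All earlier eigenvectors lie in $V_k$. By Lemma 2, each column is therefore at distance at least $1/2$ from the span of the preceding columns. Gram-Schmidt orthogonalization gives
$$\prod_{j=1}^n\sigma_j(W)^2=\det(W^TW)\ge4^{-n}.$$
By Eq (3), $v_k^TBv_k\le\delta+v_k^TS^*v_k=\delta-v_k^TH_kv_k\le1.2\,\delta$. The AM-GM inequality and the bound $1.2x\le2^x$ now give
$$\prod_{j=1}^r\sigma_j(W)^2\le\Big(\frac{1.2\,n\delta}{r\lambda_K}\Big)^r\le2^n(\delta/\lambda_K)^r.$$
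The columns of $W-Q$ lie in the range of $P$, so $\sigma_{r+j}(W)\le\sigma_j(Q)$. Combining these three bounds proves the claim. □

Eq (5) alone allows $\|Q\|_*$ to grow linearly in $n$. Under (A2) it grows only like $\sqrt n$, however large $d$ and $m$ are. This is the source of superlinear convergence.

**Lemma 4.** *Under (A2), if $|K|=n$, then $\|Q\|_*\le\frac52\sqrt{nr\kappa}$.*

*Proof:* Put $A_0=\sqrt L\,I$ and $z_k=(\lambda_k/\sqrt L,\,e_k)\in\mathbb R^{m+1}$. Then
$$H_k=\sum_{i=0}^mz_{k,i}A_i,\qquad \sum_{i=0}^mA_i^2\preceq2LI,\qquad \|z_k\|^2\le\frac{2\eta_k^2}{L}\le\min\Big\{2R\lambda_k,\frac{\delta^2}{50L}\Big\}.$$
By Eq (4), $t_k=\sum_{p\ge1}(-GH_k)^pUc_k$. For each $p$, form $J_p$ by placing side by side the blocks
$$B^{1/2}GA_{i_1}GA_{i_2}\cdots GA_{i_p}U,\qquad (i_1,\dots,i_p)\in\{0,\dots,m\}^p.$$
Let $Z_p$ have columns $\lambda_k^{-1/2}z_k^{\otimes p}\otimes c_k$, $k\in K$. Expanding each $H_k$ shows that
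$$Q=\sum_{p\ge1}(-1)^pJ_pZ_p.$$
Every matrix $Y$ with $d$ rows satisfies $\sum_{i=0}^m\|A_iY\|_{\rm fro}^2\le2L\|Y\|_{\rm fro}^2$. Applying this $p$ times, and using the bounds on $z_k$, we obtain
$$\|J_p\|_{\rm fro}^2\le r\delta\Big(\frac{2L}{\delta^2}\Big)^p,\qquad \|Z_p\|_{\rm fro}^2\le2nR\Big(\frac{\delta^2}{50L}\Big)^{p-1}.$$
Hence $\|J_pZ_p\|_*\le2\sqrt{nr\kappa}\;5^{-(p-1)}$. Summing over $p$ completes the proof. □

Lemmas 3 and 4 give the main theorem. For a target accuracy $\epsilon$, we write $\ell=\ln(\delta R/\epsilon)$ and assume $\ell\ge1$.

**Theorem 1.** *Assume (A2), and let $n\ge2r$. Every set $K$ of $n$ late iterations satisfies $\lambda_K\le\delta(1600\,r\kappa/n)^{n/r-1}$. Consequently,*
$$F(M_{k_0+n})-F(M^*)\le\delta R\Big(\frac{1600\,r\kappa}{n}\Big)^{n/r-1}. \tag{6}$$
*In particular, the number of iterations needed for accuracy $\epsilon$ is, with an absolute implied constant,*
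$$\mathcal O\Big(\kappa^2+r\kappa+\frac{r\,\ell}{\ln(2+\ell/\kappa)}\Big). \tag{7}$$

*Proof:* Since $n-r\ge n/2$, AM-GM and Lemma 4 give
$$\prod_{j=1}^{n-r}\sigma_j(Q)^2\le\Big(\frac{\|Q\|_*}{n-r}\Big)^{2(n-r)}\le\Big(\frac{25\,r\kappa}{n}\Big)^{n-r}.$$
Also $8^n\le64^{n-r}$, so Lemma 3 gives the bound on $\lambda_K$.

If the algorithm stops before iteration $k_0+n$, Eq (6) is trivial. Otherwise take $K=\{k_0,\dots,k_0+n-1\}$. The errors decrease, so Lemma 1(a) gives $h_{k_0+n}\le R\lambda_K$, which is Eq (6).

Finally, let $n/r\ge c\,(\kappa+\ell/\ln(2+\ell/\kappa))$ for a large absolute constant $c$. Then $n/(1600r\kappa)\ge(2+\ell/\kappa)^{1/2}$, and the right side of Eq (6) is at most $\delta Re^{-\ell}=\epsilon$. □

For least squares the vectors $e_k$ are themselves nearly dependent, and this doubles the exponent.

**Theorem 2.** *Assume (A2) with $\phi(z)=\frac12\|z-b\|^2$, and suppose that $\operatorname{tr}M_k\le R$ for all $k$. There is a constant $c$, depending only on $r$ and $\kappa$, such that for all $k\ge1$,*
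$$F(M_k)-F(M^*)\le\delta R\,(c/k)^{2k/r}.$$

*Proof:* Implied constants in this proof depend only on $r$ and $\kappa$. Since $h_k\le2\kappa\delta R$ for $k\ge 1$, it suffices to bound $h_N$ for large $N$, assuming that the algorithm has not stopped. By Theorem 1, only $\mathcal O(\ln N)$ late iterations have $\lambda_k>\delta N^{-3}$. Let $K$ consist of the other late iterations $k<N$. Then $n=|K|=N-\mathcal O(\ln N)$.

Since $Gu_k=0$, Eq (4) gives
$$t_k=-GE_ku_k-GH_kt_k,\qquad E_k=\sum_{i=1}^m\langle A_i,M_k-M^*\rangle A_i.$$
As $M^*=PM^*P$, we can write
$$M_k-M^*=P(M_k-M^*)P+(X_kU^T+UX_k^T)+Y_k,$$
where $X_k=(I-P)M_kU$ and $Y_k=(I-P)M_k(I-P)$. Lemma 1(a) and $M_k\succeq0$ imply
$$\operatorname{tr}Y_k\le R\lambda_k/\delta,\qquad \|X_k\|_{\rm fro}^2\le\operatorname{tr}(PM_kP)\operatorname{tr}Y_k\le R^2\lambda_k/\delta.$$
Split $Q=Q_0+Q_1+Q_2$ accordingly.

The matrix $Q_0$ comes from $P(M_k-M^*)P$. Its columns are multiples of values of one fixed bilinear map, applied to an $r\times r$ matrix and to $c_k\in\mathbb R^r$. Hence $\operatorname{rank}Q_0\le r^3$.

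The matrix $Q_1$ comes from the terms in $X_k$. It factors as $Q_1=-J(T\otimes I_r)Z$, where:

- $J$ has blocks $B^{1/2}GA_iU$ for $1\le i\le m$, so $\|J\|_{\rm fro}^2\le rL/\delta$;
- $T$ represents the map $X\mapsto(2\langle A_iU,X\rangle)_{i=1}^m$, so $\|T\otimes I_r\|_{\rm fro}^2\le4r^2L$;
- $Z$ has columns $\lambda_k^{-1/2}\operatorname{vec}(X_k)\otimes c_k$, so $\|Z\|_{\rm fro}^2\le nR^2/\delta$.

Therefore $\sigma_{3j-2}(Q_1)\le2r^{3/2}\kappa\sqrt n\,j^{-3/2}$.

The matrix $Q_2$ comes from $Y_k$ and from $GH_kt_k$. Its $k$th column has norm at most
$$\frac{L\operatorname{tr}Y_k+4\eta_k^2/\delta}{\sqrt{\delta\lambda_k}}\le5\kappa\sqrt{\lambda_k/\delta}\le5\kappa N^{-3/2}.$$
Thus $\|Q_2\|\le5\kappa/n$.

Together these bounds give $\sigma_i(Q)=\mathcal O(\sqrt n\,i^{-3/2})$ for $r^3<i\le n$. The same estimate holds for $i\le r^3$ by Eq (5). Lemma 3 and Stirling's formula now yield
$$(\lambda_K/\delta)^r\le e^{\mathcal O(n)}\frac{n^{n-r}}{((n-r)!)^3}=\exp\big(-2N\ln N+\mathcal O(N)\big).$$
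The theorem follows from $h_N\le R\lambda_K$. □

Without (A2), Lemma 4 is unavailable. We use instead the fact that the gradient moves little while the objective stalls.

**Theorem 3.** *Under (A1), Algorithm 1 reaches accuracy $\epsilon$ in $\mathcal O(\kappa^2+r\kappa\ln(2\kappa)\,\ell)$ iterations, with an absolute implied constant.*

*Proof:* Let $K$ be the set of $k\ge k_0$ with $h_k>\epsilon$, and let $n=|K|$. For $k\in K$ we have $\epsilon<h_k\le R\lambda_k\le\delta R$. In particular, $\lambda_K/\delta\ge e^{-\ell}$.

Put $\theta=1/(1250\kappa)$. Partition $K$ into $g\le1+2\ell/\theta$ groups, within each of which $h_k$ varies by a factor of at most $1+\theta$. If $j$ is the first index in the group of $k$, then Lemma 1 and Weyl's inequality give
$$\|H_j-H_k\|\le2\|E_j-E_k\|\le2\sqrt{2L\theta h_k}\le\tfrac2{25}\sqrt{\delta\lambda_k}.$$
Let $T_j=(I+GH_j)^{-1}$. By Eq (4),
$$v_k-T_ju_k=T_jG(H_j-H_k)v_k.$$
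Moreover, $T_jG=G(I+H_jG)^{-1}$, so
$$\|B^{1/2}T_jG\|\le\tfrac54\delta^{-1/2}. \tag{8}$$
Hence $q_k$ is within distance $1/10$ of the range of $B^{1/2}(T_j-I)U$. This space has dimension at most $r$ and is common to the whole group. With $\rho=rg$, the Eckart-Young theorem gives $\sum_{i>\rho}\sigma_i(Q)^2\le n/100$. Also $\|Q\|_{\rm fro}^2\le4\kappa n$ by Eq (5).

Suppose that $n'=n-r-\rho$ is positive. In Lemma 3, apply AM-GM separately to the first $\rho$ factors and to the remaining $n'$. Since $(n/a)^a\le1.5^n$ for every $a>0$, we obtain
$$e^{-r\ell}\le8^n\Big(\frac{4\kappa n}{\rho}\Big)^{\rho}\Big(\frac{n}{100n'}\Big)^{n'}\le18^n(4\kappa)^\rho100^{-n'}\le e^{-n}(400\kappa)^{r+\rho}.$$
Thus $n\le r\ell+(r+\rho)\ln(400\kappa)$. This inequality is immediate when $n'\le0$. Since $\rho=\mathcal O(r\kappa\ell)$, the theorem follows. □

## 3. Computational Enhancements

This section shows that the analysis survives three changes that an implementation may need.

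### 3.1. Inexact Eigenvectors and Core Corrections

Both computations need only be accurate to a constant fraction of the current $\lambda_k$.

**Proposition 1.** *Assume (A2). Suppose that each iteration before termination has a matrix $M_k\in\Omega$ and a unit vector $v_k$ such that, with $\lambda_k:=-v_k^TS_kv_k>0$:*

*(i) $\lambda_k\ge\frac12\lambda_{\max}(-S_k)$ and $\|S_kv_k+\lambda_kv_k\|\le\lambda_k$;*

*(ii) $\langle S_k,M_k\rangle\le0$, and $x^TS_kx\ge-\frac18\lambda_k\|x\|^2$ for all $x\in V_k$;*

*(iii) $F(M_{k+1})\le\inf_{\beta\ge0}F(M_k+\beta v_kv_k^T)$.*

*Then Theorem 1 holds for any $R\ge2\operatorname{tr}M^*$, with $14400$ in place of $1600$.*

*Proof:* We still have $D(M^*,M_k)\le R\lambda_k-h_k$, so Lemma 1(a)–(c) hold. At late iterations, $\lambda_k\le\eta_k\le\delta/10$ as before. The residual $\zeta_k=(S^*+H_k)v_k$ is orthogonal to $v_k$, so $\|S_kv_k\|\le\sqrt2\lambda_k$.

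For $x\in V_k$ and $w=v_k-x$,
$$-\tfrac14\lambda_k(1+\|w\|^2)\le x^TS_kx\le-\lambda_k+2\sqrt2\lambda_k\|w\|+w^TS_kw.$$
Using $2\sqrt2\|w\|\le\frac14+8\|w\|^2$, we get $\lambda_k/2\le w^TS^*w+10\eta_k\|w\|^2\le2w^TBw$. This is Lemma 2. Lemma 3 follows unchanged because $v_k^T\zeta_k=0$.

Eq (4) becomes $v_k=(I+GH_k)^{-1}(u_k+G\zeta_k)$. By Eq (8), the extra term in $q_k$ has norm at most $\frac54\sqrt{\lambda_k/\delta}$.

Lemma 1(c) gives $\sum_{k\ge j}\lambda_k^2\le4L^2R^2/j$. Taking $j=\lceil2LR/a\rceil$ shows that at most $4LR/a$ indices $k\ge1$ have $\lambda_k\ge a$. The $i$th largest of these $\lambda_k$ is therefore at most $4LR/i$, and
$$\sum_{k\in K}\sqrt{\lambda_k/\delta}\le4\sqrt{n\kappa}.$$
So Lemma 4 holds with $15/2$ in place of $5/2$, which multiplies the constant in Theorem 1 by nine. □

The condition $\langle S_k,M_k\rangle\le0$ can be enforced by a final minimization of $F(\alpha M_k)$ over $0\le\alpha\le1$, which is the rescaling half of the bilateral search.

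### 3.2. Trace Constraints

The linear rates in [5, 6, 7, 8] are stated on the spectrahedron. Our upper bounds hold there as well.

**Proposition 2.** *Add the constraint $\operatorname{tr}M=R$ to Eq (1) and to Step 5, and start from any one-dimensional $V_0$. Define $S_k=\nabla F(M_k)-R^{-1}\langle\nabla F(M_k),M_k\rangle I$, define $S^*$ likewise, and let $\lambda_k=\lambda_{\max}(-S_k)$. Then Theorems 1–3 hold with $k_0=\lceil1600\kappa^2\rceil$.*

*Proof:* The identity is orthogonal to differences of feasible matrices, so all of Lemma 1 except (c) has the same proof. In place of (c), use the Frank-Wolfe bound $h_k\le8LR^2/k$, valid for an $L$-smooth function on a set of diameter $2R$ [11]. It gives $\eta_k\le\delta/10$ and $h_k\le\delta R/200$ for $k\ge k_0$.

Put $H_k=S_k+\lambda_kI-S^*=E_k+\mu_kI$. The matrices $S^*$ and $S^*+H_k$ all have smallest eigenvalue zero. Weyl's inequality therefore gives
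$$|\mu_k|\le\|E_k\|,\qquad |\mu_j-\mu_k|\le\|E_j-E_k\|.$$
In particular, Eq (3) holds. Also $R\lambda_k=\langle S^*+H_k,M_k\rangle\le h_k+\delta R/5$, so $\lambda_k\le\delta/4$. The remaining proofs apply with $\mu_k/\sqrt L$ as the first coordinate of $z_k$. □

### 3.3. Low-Rank Optimization

The proofs use Step 4 only through the inclusion $V_{k+1}\supseteq V_k+\operatorname{span}(v_k)$. One may therefore run any local search on a factor of $M_k$, such as the L-BFGS refinement of [3], and add the resulting columns to $V_{k+1}$. All of the iteration bounds remain valid.

## 4. Connections to Existing Work

We now identify the earlier results and ideas on which this paper builds.

1. *Connection with BILGO and Laue's algorithm.* The bilateral search of [2, 3] is Step 5 restricted to a two-dimensional cone. Lemma 1(c) is the known $\mathcal O(1/k)$ estimate, in the form used for conic descent [12]. Theorem 1 gives a precise version of the superlinear behavior reported in [3]. It does not analyze L-BFGS without core correction.

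2. *Connection with fully corrective methods.* Optimizing a core matrix over the accumulated singular vectors is due to Shalev-Shwartz, Gonen and Shamir [9], and Algorithm 1 is its semidefinite form. It is stronger than re-optimizing only the weights of the atoms $v_jv_j^T$ [11]. Lemma 2 uses the difference, since it needs the gradient to be nonnegative on the whole span.

3. *Connection with linearly convergent Frank-Wolfe methods.* The closest result is due to Garber [8]. It removes strict complementarity, assumes quadratic growth and a common rank of all solutions, and obtains a global linear rate. That paper also gives an example in which forward and away steps cannot provide a linear decrease. Our results need neither assumption, and under (A2) they are asymptotically faster than every linear rate. In return, our iterations are more expensive, and our bounds involve an initial phase and the spectrum of $S^*$.

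4. *Connection with subspace methods for eigenvalue optimization.* Under (A2), the dual of Step 5 imposes a matrix inequality with $m$ parameters on a subspace. This relates Algorithm 1 to the spectral bundle method [13, 14] and to the procedures of Kangal, Meerbergen, Mengi and Michiels [15]. The latter authors prove asymptotic superlinear convergence under nondegeneracy, for one parameter, and for several parameters when eigenvectors at additional points are included. See [16, 17] for further one-parameter results. Lemma 2 is a form of the quadratic accuracy of Rayleigh-Ritz approximation used there. We know of no earlier superlinear bound for such a method that is uniform in the number of parameters.

5. *Connection with determinant arguments.* Rates of the form $(c/k)^{\Theta(k)}$ are known for conjugate gradients on Hilbert-Schmidt perturbations of the identity [18], and for quasi-Newton methods with dimension-dependent constants [19]. Both settings are strongly convex. Estimating a Gram-Schmidt determinant in two ways comes from the analysis of greedy reduced bases [20]. Here the normalization by $\lambda_k^{-1/2}$ lets Lemma 1(b) replace strong convexity, and the expansion in Lemma 4 removes the dependence on $d$ and $m$. The instances of Section 6 adapt Nesterov's tridiagonal construction [10].

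## 5. Applications

We return to the two learning tasks considered in [3].

### 5.1. Mahalanobis Metric Learning

Scale the data to have diameter at most one. For each of $m$ triples $t=(i,j,l)$, with target neighbor $j$ and impostor $l$, let
$$X_t=(x_i-x_l)(x_i-x_l)^T-(x_i-x_j)(x_i-x_j)^T.$$
The large margin nearest neighbor model [21], with quadratic hinge loss and a trace regularizer $0<\nu\le1$, is
$$F(M)=\langle C_0,M\rangle+\nu\operatorname{tr}M+\frac1m\sum_t\max\{0,1-\langle X_t,M\rangle\}^2, \tag{9}$$
where $C_0\succeq0$ penalizes distances between target neighbors. This objective need not be strongly convex or twice differentiable. Nevertheless, $\nu$ alone controls every parameter in Theorem 1.

**Corollary 1.** *For every such dataset and every $\epsilon\le1/20$, Algorithm 1 solves Eq (9) to accuracy $\epsilon$ with*
$$\mathcal O\Big(\frac1{\nu^4}+\frac1\nu\cdot\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)$$
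*leading eigenvectors. The implied constant is absolute.*

*Proof:* Since $\|X_t\|\le1$, (A2) holds with $A_t=\sqrt{2/m}\,X_t$ and $L=2$. As $F(M^*)\le F(0)=1$, we may take $R=1/\nu$. For the same reason, the hinge values $\omega_t=\max\{0,1-\langle X_t,M^*\rangle\}$ have mean square, and hence mean, at most one. Therefore
$$S^*\succeq\nu I-N,\qquad N=\frac2m\sum_t\omega_t(x_i-x_l)(x_i-x_l)^T\succeq0,\qquad \operatorname{tr}N\le2.$$
At most $4/\nu$ eigenvalues of $N$ exceed $\nu/2$. Choosing $\delta=\nu/2$ thus gives $r\le4/\nu$, $\kappa=4/\nu^2$ and $\ell=\ln(1/(2\epsilon))$.

If $\ell\le\nu^{-3}$, Eq (7) is $\mathcal O(\nu^{-4})$. Otherwise $\ell/\kappa\ge\ell^{1/3}/4$, and Eq (7) again gives the stated bound. □

### 5.2. Maximum Variance Unfolding

Let the neighborhood graph be connected, with edge set $\mathcal E$, maximum degree $\Delta$ and squared edge lengths $D_{ij}$. The penalized unfolding objective is
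$$F(M)=\sum_{\{i,j\}\in\mathcal E}(M_{ii}+M_{jj}-2M_{ij}-D_{ij})^2-\nu\operatorname{tr}M.$$
We impose the usual centering by working on the orthogonal complement of the all-ones vector.

If $a_{ij}$ is the signed incidence vector of an edge, this is a least squares objective with $A_{ij}=\sqrt2\,a_{ij}a_{ij}^T$. The sum $\sum A_{ij}^2$ is four times the graph Laplacian, so we may take $L=8\Delta$. The Laplacian is positive definite on the centered space, so the sublevel sets of $F$ on $\Omega$ are bounded. Theorem 2 therefore applies, with $R$ the largest trace on $\{M\in\Omega:F(M)\le F(0)\}$. Unlike in Corollary 1, the quantities $R,\delta,r$ depend on the data.

## 6. Lower Bounds

In this section we test the upper bounds against worst-case instances.

An *eigenvector method* starts from $V_0=\{0\}$. At step $k$ it chooses any symmetric $N_k$ with range in $V_k$, receives a leading eigenvector $v_k$ of $-\nabla F(N_k)$, and sets $V_{k+1}=V_k+\operatorname{span}(v_k)$. After $k$ steps it outputs a matrix in $\Omega(V_k)$. When the leading eigenvalue is multiple, the eigensolver chooses the eigenvector.

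The method may be randomized and may use unlimited computation. The class includes BILGO, Algorithm 1, and variants with momentum or with away steps in the range of the iterate. It excludes local searches that leave $V_k$ and eigenvector queries to matrices other than gradients.

**Theorem 4.** *Let $r\ge1$, $\kappa\ge1$ and $k\ge\max\{r,\kappa\}$. In each case below there is an objective with exactly $r$ eigenvalues of $S^*$ below $\delta$ and with $\operatorname{tr}M\le R$ on $\{M\in\Omega:F(M)\le F(0)\}$. There is also an eigensolver for which the output $M$ of every $k$-step eigenvector method satisfies the stated bound.*

*(a) The objective is least squares, satisfies (A2) with $LR/\delta\le\kappa$, and*
$$F(M)-F(M^*)\ge\frac{\delta R}{8r}\Big(\frac{\kappa}{128k}\Big)^{2k/r+1}.$$

*(b) The objective satisfies (A1) with $LR/\delta\le1$, and*
$$F(M)-F(M^*)\ge\frac{\delta R}{8r}\Big(\frac1{128r}\Big)^{2k/r+1}.$$

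*Proof:* Let $n=\lfloor k/r\rfloor$, $0<\tau\le1/4$ and $\gamma^2=2\tau/(1-\tau)^2\le4\tau$. In $\mathbb R^{n+1}$, with standard basis $\xi_0,\dots,\xi_n$, define
$$x=\sum_{j=0}^n\tau^j\xi_j,\qquad S^\circ=\sum_{j=1}^n(\xi_j-\tau^j\xi_0)(\xi_j-\tau^j\xi_0)^T.$$
Let $a_j=\xi_j-\xi_{j-1}$ for $1\le j\le n$, and let $a_{n+1}=\sqrt{1-\tau}\,\xi_n$. Put
$$A_j=\frac\gamma2(\xi_0a_j^T+a_j\xi_0^T),\qquad f(M)=\langle S^\circ,M\rangle+\frac12\sum_{j=1}^{n+1}\langle A_j,M-xx^T\rangle^2.$$
The objective $F$ acts on matrices of order $r(n+1)$ and is the sum of $f$ over the $r$ diagonal blocks.

*Parameters.* We have $f\ge0$ on $\Omega$, $f(xx^T)=0$ and $\nabla f(xx^T)=S^\circ$. The matrix $S^\circ$ annihilates $x$ and has $I_n$ as a principal submatrix. By interlacing, its other eigenvalues are at least one. So $F(M^*)=0$, and $\delta=1$ gives exactly $r$ small eigenvalues.

Since $\|A_j\|^2\le2\gamma^2$, (A2) holds with $L=8\tau(n+1)$. Since $\sum_ja_ja_j^T\preceq4I$, the Hessian of $F$ is at most $4\gamma^2$ in the Frobenius geometry. Hence (A1) holds with $L=16\tau$.

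Next we show that $R=8r$ is valid. Write a positive semidefinite block $M$ as the Gram matrix of $y_0,\dots,y_n$. Put $\zeta_j=y_j-\tau^jy_0$, $s=\|y_0\|^2$ and $f=f(M)$. Then $\sum_j\|\zeta_j\|^2\le f$, and
$$\langle A_1,M-xx^T\rangle=\gamma\big[(1-\tau)(1-s)+y_0^T\zeta_1\big].$$
It follows that $s\le1+\sqrt{f/\tau}+\frac43\sqrt{sf}$, and AM-GM gives $s\le3+1.5f/\tau$. Therefore
$$\operatorname{tr}M\le1.2s+2f\le4+3f/\tau.$$
Also $f(0)=\tau\sum_{j=1}^n\tau^{2j-2}+\tau^{2n+1}/(1-\tau)\le1.2\tau$. Summing over the blocks bounds the trace by $8r$ on the sublevel set.

*One new coordinate per query.* For $1\le j\le n$, the $(0,j)$ entry of $\sum_i\langle A_i,xx^T\rangle A_i$ equals
$$-\tfrac12\gamma^2(1-\tau)^2\tau^{j-1}=-\tau^j,$$
which is also the $(0,j)$ entry of $S^\circ$. Hence $\nabla f(0)=\operatorname{diag}(c_0,1,\dots,1)$, where $c_0=\sum_{j=1}^n\tau^{2j}-\gamma^2(1-\tau)<1$.

Suppose that $N$ is supported on $\xi_0,\dots,\xi_{p-1}$, with $0\le p\le n$. Then $\langle A_j,N\rangle=0$ for $j>p$. So $\nabla f(N)$ is the direct sum of a matrix on $\xi_0,\dots,\xi_p$ and an identity matrix. The first summand has a diagonal entry at most one, so it attains the smallest eigenvalue.

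The gradient of $F$ is block diagonal. Let the eigensolver return a leading eigenvector supported in one block, on the shortest possible initial segment of that block's coordinates. By induction, a block that has been selected $p\le n$ times meets the current subspace only in its coordinates $\xi_0,\dots,\xi_{p-1}$.

*Conclusion.* After $k$ queries, some block has been selected at most $n$ times. That block of the output has zero last row, so its measurement by $A_{n+1}$ vanishes. Thus
$$F(M)-F(M^*)\ge\tfrac12\gamma^2(1-\tau)\tau^{2n}\ge\tau^{2k/r+1}.$$
For (a), take $\tau=\kappa/(128k)$; then $LR=64\tau r(n+1)\le\kappa$. For (b), take $\tau=1/(128r)$; then $LR=1$. In both cases $\delta R/(8r)=1$. □

For fixed $r$ and $\kappa$, part (a) and Theorem 2 show that the optimal worst-case normalized error for least squares is $\exp(-(2k/r)\ln k+\mathcal O(k))$. Inverting this gives the eigenvector count stated in the introduction. On all of (A2), Theorem 1 gives at most $(1+o(1))\,r\ell/\ln\ell$ eigenvectors, which is optimal within a factor of two. Part (b) shows that the dependence on $\epsilon$ in Theorem 3 cannot be improved.

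## 7. Conclusions and Future Work

With core correction, one leading eigenvector per iteration gives linear convergence for every smooth convex objective in Eq (1). For smooth losses of linear measurements it gives superlinear convergence, with bounds that involve neither the matrix size nor the number of measurements. For least squares, the exponent is exactly optimal among eigenvector methods.

Three questions remain. First, we do not claim that the dependence on $\kappa$ is optimal, and the initial phase of $\mathcal O(\kappa^2)$ iterations can dominate at moderate accuracy. Second, a factor of two separates the upper and lower bounds for general losses. Third, our bounds count eigenvectors, while each iteration also solves a small convex problem. It would be useful to know whether a bounded number of cheap updates to the core matrix preserves the superlinear rate.
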